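# THE VALUE PATHS OF SYMMETRIC DUAL MULTI-OBJECTIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

As the multiplier of a symmetric dual pair varies, the common objective vector of the two programs traces a path. For two objectives, concave-convex kernels in finitely many variables and bounded solutions, these paths are determined completely. They are the paths that satisfy the envelope identity and have finite $q$-variation for some $q$. Each arises on non-negative orthants from a kernel of any prescribed finite order of smoothness. For any number of objectives, every function of the multiplier with a Hölder continuous gradient is the weighted value of a pair over convex cones, and no weaker modulus of continuity suffices.

## 1. Introduction

Symmetric duality goes back to Dorn [9] and to Dantzig *et al.* [7], and Bazaraa and Goode [5] extended it to convex cones. Weir and Mond [13] gave a multi-objective version whose duality theorem holds the vector multiplier fixed.

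Chandra and Durga Prasad [6] made the multiplier a variable of both programs and attached a vector-valued infinite game to the pair. They observed that weak duality is then lost, and asked for further study. Their formulation raises a basic question: *how can the common objective vector move when the multiplier moves?* In an ordinary convex program with two objectives, it moves monotonically along a convex curve. In a symmetric pair the two players pull it in opposite directions.

This paper answers the question for two objectives, assuming that the kernel is concave-convex and that solutions can be chosen in a bounded set. Let $(z_1(t),z_2(t))$ be the common objective vector at the multiplier $(t,1-t)$. Up to a constant, it is determined by $g=z_1-z_2$. We prove the following.

(i) If one of the players has $d$ variables, then $g$ has finite $q$-variation for every $q>d+1$. The kernel need not be differentiable.

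(ii) Conversely, every function $g$ of finite $q$-variation occurs for a pair of the form studied in [6], with a $C^k$ kernel for any given finite $k$. The number of variables is polynomial in $q$ and $k$.

Thus finite $q$-variation is exactly what remains of monotonicity. A typical Brownian path occurs as $g$, but some continuous functions occur in no dimension.

The closest earlier results known to us are these. Milgrom and Segal [11] prove absolute continuity, the envelope formula and one-sided differentiability for parametric saddle values; statement (i) is a further restriction, caused by finite dimension. Ashkenazi-Golan, Solan and Zseleva [3] show that the values of finite matrix games depending polynomially on one parameter are the continuous piecewise rational functions. Gorokhovik and Trafimovich [10] give saddle representations of all continuous positively homogeneous functions when the strategy sets are arbitrary. The games of symmetric duality lie between these last two classes.

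For three or more objectives we obtain less. We characterise the weighted values by an inequality and find the exact smoothness threshold for realisation over cones, but we have no description in terms of variation.

## 2. Preliminaries and statement of problems

Let $p\ge2$, $e=(1,\dots,1)^T\in R^p$ and $\Lambda=\{\lambda\in R^p_+:\lambda^Te=1\}$. A kernel $K:R^m\times R^n\to R^p$ is *concave-convex* if each $K_i(x,y)$ is concave in $x$ and convex in $y$. Such a kernel is Lipschitz on bounded sets [12, Theorem 35.1]. We write $K^\lambda=\lambda^TK$.

In the game $\{X,Y,K\}$, the maximising player chooses $x\in X$ and the minimising player chooses $y\in Y$. Here $X\subset R^m$ and $Y\subset R^n$ are non-empty, closed and convex.

DEFINITION 1. *The game is* regular *if $K$ is concave-convex and there is a bounded family $(x_\lambda,y_\lambda)\in X\times Y$, $\lambda\in\Lambda$, such that*
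$$K^\lambda(x,y_\lambda)\le K^\lambda(x_\lambda,y_\lambda)\le K^\lambda(x_\lambda,y)\qquad(x\in X,\ y\in Y).\tag{1}$$
*For any such family, $z(\lambda)=K(x_\lambda,y_\lambda)$ is called a* value path. *The function $v(\lambda)=\lambda^Tz(\lambda)$, which does not depend on the family, is the* weighted value.

When $p=2$ we identify $\lambda=(t,1-t)$ with $t\in[0,1]$.

DEFINITION 2. *Let $1\le q<\infty$. A function $g:[0,1]\to R$ has* finite $q$-variation *if the sums $\sum_j|g(t_j)-g(t_{j-1})|^q$ are bounded over all finite increasing sequences in $[0,1]$.*

Such a function is bounded and has one-sided limits everywhere, so it has at most countably many discontinuities. We shall use the following standard change of time.

LEMMA 1. *If $g$ has finite $q$-variation, there are $A\ge1$ and a strictly increasing $u:[0,1]\to[0,1]$ with*
$$|s-t|+|g(s)-g(t)|^q\le A|u(s)-u(t)|.$$

PROOF. Let $V(t)$ be the supremum of the sums in Definition 2 over sequences in $[0,t]$. Then $V(s)-V(t)\ge|g(s)-g(t)|^q$ for $s>t$. Take $A=1+V(1)$ and $u(t)=(t+V(t))/A$. ∎

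Now let $K$ be differentiable and concave-convex, and let $X,Y$ be closed convex cones with dual cones $X^*,Y^*$. We consider the following programs.

(P): $V$-min $\;K(x,y)-[x^T\nabla_1K^\mu(x,y)]e$, subject to
$$-\nabla_1K^\mu(x,y)\in X^*,\quad x\in X,\ y\in Y,\ \mu\in\Lambda.$$

(D): $V$-max $\;K(x,y)-[y^T\nabla_2K^\alpha(x,y)]e$, subject to
$$\nabla_2K^\alpha(x,y)\in Y^*,\quad x\in X,\ y\in Y,\ \alpha\in\Lambda.$$

For $X=R^m_+$ and $Y=R^n_+$ this is the pair of [6], with the misprints in its dual corrected.

LEMMA 2. *A triple $(x,y,\lambda)$ is feasible for both* (P) *and* (D)*, with equal objective vectors, if and only if $(x,y)$ is a saddle point of $K^\lambda$ on $X\times Y$. The common objective vector is then $K(x,y)$.*

PROOF. Joint feasibility gives $x^T\nabla_1K^\lambda\le0\le y^T\nabla_2K^\lambda$, so the objectives agree exactly when both terms vanish. Together with feasibility, these are the first-order conditions for a saddle point. They are sufficient because $K^\lambda$ is concave-convex. ∎

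The value paths are therefore the paths of common objective vectors of (P) and (D) along bounded families of solutions. Our problem is to describe them.

## 3. Vector-valued infinite games and their value paths

Throughout this section $p=2$.

THEOREM 1. *(Necessary conditions): Let $z$ be a value path of a regular game. Put $g=z_1-z_2$ and $d=\min(m,n)$. Then $g$ has finite $q$-variation for every $q>d+1$, and the envelope identity*
$$z_2(t)=z_2(0)-tg(t)+\int_0^tg(\tau)\,d\tau\tag{2}$$
*holds for all $t\in[0,1]$.*

PROOF. By exchanging the players and replacing $K$ by $-K$ if necessary, we may assume $d=m$. Put $B=K_1-K_2$, so that $K^t=K_2+tB$ and $g(t)=B(x_t,y_t)$. For $t<s$ let $\sigma(t,s)=(v(s)-v(t))/(s-t)$. Applying (1) at $s$ and at $t$ gives
$$B(x_t,y_s)\le\sigma(t,s)\le B(x_s,y_t).\tag{3}$$

Fix $0<\delta\le1$. The points $x_t$ lie in a bounded subset of $R^d$, and $B$ is Lipschitz on bounded sets. Hence $[0,1]$ can be coloured with $N_\delta=O(\delta^{-d})$ colours so that, whenever $s$ and $t$ have the same colour,
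$$|B(x_s,y_\tau)-B(x_t,y_\tau)|\le\delta\qquad\text{for all }\tau.\tag{4}$$

Suppose that $t_1<t_2<t_3<t_4$, that $t_1,t_3$ have the same colour, and that $t_2,t_4$ have the same colour. We claim that
$$g(t_4)\le g(t_1)+4\delta.\tag{5}$$
Write $\sigma_{ij}=\sigma(t_i,t_j)$ and $B_{ij}=B(x_{t_i},y_{t_j})$. From (3) and (4),
$$\sigma_{23}\le B_{32}\le B_{12}+\delta\le\sigma_{12}+\delta,\qquad
\sigma_{34}\le B_{43}\le B_{23}+\delta\le\sigma_{23}+\delta.$$
Now $\sigma_{13}$ is a weighted mean of $\sigma_{12},\sigma_{23}$, and $\sigma_{24}$ is a weighted mean of $\sigma_{23},\sigma_{34}$. Thus $\sigma_{24}\le\sigma_{23}+\delta\le\sigma_{13}+2\delta$. It follows that
$$B_{44}\le B_{24}+\delta\le\sigma_{24}+\delta\le\sigma_{13}+3\delta\le B_{31}+3\delta\le B_{11}+4\delta,$$
which is (5).

We next count crossings, in the manner of Davenport and Schinzel [8]. Suppose that $l_1<h_1<\dots<l_N<h_N$, with $g(l_j)\le\gamma$ and $g(h_j)\ge\gamma+5\delta$ for all $j$. For each $j\ge2$, either $l_j$ is the first of its colour among the $l$'s, or $h_{j-1}$ is the last of its colour among the $h$'s. Otherwise there would be four points $l_i<h_{j-1}<l_j<h_{i'}$ violating (5). Hence $N\le2N_\delta+1$. An upward crossing lies between any two downward crossings, so $g$ crosses each band of width $5\delta$ only $O(\delta^{-d})$ times.

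Since $g$ is bounded, an increment of modulus at least $10\delta$ crosses one of $O(1/\delta)$ bands $[5i\delta,5(i+1)\delta]$. Any increasing sequence therefore has $O(\delta^{-d-1})$ such increments. Grouping increments by dyadic size bounds the sums in Definition 2 by a constant multiple of $\sum_{j\ge0}2^{j(d+1-q)}$. This is finite for $q>d+1$.

Identity (2) is the envelope formula of [11], and we include a proof. By (3), $v$ is Lipschitz. All but countably many $t$ are limits, from both sides, of points of their own colour. If $v$ is differentiable at such a $t$, then (3) and (4) give $|v'(t)-g(t)|\le\delta$. Taking $\delta=1,\frac12,\frac13,\dots$ shows that $v'=g$ almost everywhere. Since $v=z_2+tg$, we obtain (2). ∎

COROLLARY 1. *Two value paths of the same regular game differ for at most countably many $t$. The image of a value path has upper box dimension at most $2(d+1)/(d+2)$, and so has zero area.*

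PROOF. We have $g=v'$ at each continuity point of $g$, which gives the first assertion.

For the second, fix $q>d+1$, take $u$ from Lemma 1, and cover $[0,1]$ by the $N$ intervals $u^{-1}([(j-1)/N,j/N])$. For $s,t$ in one of them, $g(s)-g(t)=O(N^{-1/q})$ and
$$(t,1-t)\big(z(s)-z(t)\big)=\int_t^s(g(\tau)-g(s))\,d\tau=O(N^{-1-1/q}).$$
The image of each interval is thus covered by $O(N)$ squares of side $N^{-1-1/q}$. The dimension is at most $2q/(q+1)$, and we let $q$ decrease to $d+1$. ∎

For the converse we need a bilinear form, in a fixed finite dimension, which detects the order of two numbers with a margin much larger than their distance. The next lemma does this over a finite range of scales. Its sampling argument is familiar from bounds on the approximate rank of the "greater than" matrix; compare [1].

LEMMA 3. *For every integer $M\ge8$ there are $\ell\in[1,\log M]$ and integers $\nu_1,\dots,\nu_J\in[1,M]$, with $J=O(\log^3M)$, such that*
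$$S(h):=\frac{\ell}{J}\sum_{j=1}^J\sin\nu_jh\ \ge\ \frac1{16}\min(1,Mh)\qquad(0\le h\le1).$$

PROOF. For $1\le\nu<M$ put $c_\nu=(1-\nu/M)/\nu$. Let $S_0(h)=\sum c_\nu\sin\nu h$ and $\ell=\sum c_\nu=\frac12+\dots+\frac1M$, so that $1\le\ell\le\log M$. We have $S_0'=(F-1)/2$, where
$$F(h)=\frac{\sin^2(Mh/2)}{M\sin^2(h/2)}$$
is Fejér's kernel. It is non-negative, and is at least $4M/\pi^2$ on $[0,\pi/M]$. Therefore
$$S_0(h)\ge\frac2{\pi^2}\min(Mh,\pi)-\frac h2\ge\frac18\qquad(1/M\le h\le1).$$

Choose the $\nu_j$ independently, each equal to $\nu$ with probability $c_\nu/\ell$. For fixed $h$, Hoeffding's inequality bounds the probability that $|S(h)-S_0(h)|>1/32$ by $2\exp(-J/(2048\ell^2))$. The function $S-S_0$ has Lipschitz constant at most $2\ell M$. A union bound over a grid of spacing $1/(64\ell M)$ shows that some choice with $J=O(\log^3M)$ has $|S-S_0|\le1/16$ on $[0,1]$.

This proves the inequality on $[1/M,1]$. On $[0,1/M]$ it follows because $S$ is concave there and $S(0)=0$. ∎

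We now superpose all scales in the same coordinates, as in Assouad's embedding [4]. The interference between scales is removed by terms of the kind that give the area coordinate in a Heisenberg group. Related "vertical curves" are studied by Antonelli and Young [2].

LEMMA 4. *For $0<\theta\le1/2$ there are $r=O((\theta^{-1}\log\theta^{-1})^3)$ and maps $a,b:[0,1]\to R^r$, Hölder continuous with exponent $\theta/2$, such that*
$$a(t)^Tb(t)=0,\qquad \operatorname{sgn}(s-t)\,a(s)^Tb(t)\ge|s-t|^\theta.\tag{6}$$

PROOF. Apply Lemma 3 with $M=\lceil\theta^{-60/\theta}\rceil$, and put $\rho=M^{-\theta/2}$. Then $\rho\le\ell\rho\le61\theta^{28}<10^{-3}$. Define vectors in $R^{2J}$ by
$$\varphi(s)=\sqrt{\ell/J}\,(\sin\nu_js,\ \cos\nu_js)_{j\le J},\qquad
\psi(t)=\sqrt{\ell/J}\,(\cos\nu_jt,\ -\sin\nu_jt)_{j\le J}.$$
Both have norm $\sqrt\ell$ and Lipschitz constant at most $M\sqrt\ell$, and $\varphi(s)^T\psi(t)=S(s-t)$. For $i\ge0$ put $\varphi_i(s)=\rho^i\varphi(M^is)$ and $\psi_i(t)=\rho^i\psi(M^it)$. Set
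$$a(s)=\Big(\sum_i\varphi_i(s),\ -\sum_{i>j}\varphi_i(s)^T\psi_j(s),\ 1\Big),$$
$$b(t)=20\Big(\sum_j\psi_j(t),\ 1,\ -\sum_{i<j}\varphi_i(t)^T\psi_j(t)\Big).$$
The dimension $r=2J+2$ is as stated.

Group the double sums by their larger index. Each coordinate is then a series whose $i$th term has size $O(\rho^i)$ and Lipschitz constant $O(\rho^iM^i)$, with constants depending on $\theta$. Its increment over a distance $h$ is
$$O\Big(\sum_i\rho^i\min(1,M^ih)\Big)=O(h^{\theta/2}).$$

Expanding the product gives
$$\frac{a(s)^Tb(t)}{20}=\sum_i\rho^{2i}S(M^i(s-t))+\sum_{i>j}\varphi_i(s)^T[\psi_j(t)-\psi_j(s)]+\sum_{i<j}[\varphi_i(s)-\varphi_i(t)]^T\psi_j(t).$$
This vanishes for $s=t$. Otherwise put $h=|s-t|$ and $w_i=\min(1,M^{i+1}h)$. The increments of $\varphi_i$ and $\psi_i$ have norm at most $2\sqrt\ell\rho^iw_i$, and $\sum_{j>i}\rho^j\le2\rho^{i+1}$. So the two double sums together have modulus at most $8\ell\rho\sum_i\rho^{2i}w_i$.

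Let $N\ge0$ be the largest integer with $M^Nh\le1$, so that $w_N=1$. In the first sum use Lemma 3 for $i\le N$ and $|S|\le\ell$ for $i>N$. Since $S$ is odd,
$$\operatorname{sgn}(s-t)\frac{a(s)^Tb(t)}{20}\ge\Big(\frac1{16}-8\ell\rho\Big)\sum_{i\le N}\rho^{2i}w_i-2(\ell+8\ell\rho)\rho^{2N+2}\ge\frac{\rho^{2N}}{20}.$$
Finally, $\rho^{2N}=M^{-N\theta}\ge h^\theta$. ∎

THEOREM 2. *(Sufficient conditions): Let $z:[0,1]\to R^2$ be such that $g=z_1-z_2$ has finite $q$-variation and (2) holds. Let $k\ge1$ be an integer and put $Q=\max(q,2k+1)$. Then $z$ is a value path of a regular game $\{R^n_+,R^n_+,K\}$ with $K$ of class $C^k$ and $n\le C(Q\log Q)^3$, where $C$ is an absolute constant.*

PROOF. We first choose the intended saddle points. For each $\tau$ we then build a concave-convex function that treats those before $\tau$ differently from those after $\tau$. The kernel is obtained by integrating over $\tau$.

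*Step 1: the saddle points.* Put $\theta=1/Q$. Take $u,A$ from Lemma 1 and $a,b,r$ from Lemma 4. Let $\Delta(s,t)=|u(s)-u(t)|^\theta$, so that $\Delta\le1$ and $|g(s)-g(t)|\le A\Delta(s,t)$. With $n=r+1$, define
$$x_t=\big(a(u(t)),\,1\big),\qquad y_t=\big((A+1)b(u(t)),\,g(t)\big),$$
and let $L=1+\sup_t(|x_t|+|y_t|)$. By (6), $x_t^Ty_t=g(t)$, and
$$\operatorname{sgn}(s-t)\,[x_s^Ty_t-g(\tau)]\ge\Delta(s,t)\tag{7}$$
whenever $\tau$ lies in the closed interval between $s$ and $t$.

The Hölder continuity of $a$ and $b$ gives a constant $C_1>0$ with
$$|x_s-x_t|^2+|y_s-y_t|^2\le C_1\Delta(s,t).\tag{8}$$
Taking $\tau=t$ and $\tau=s$ in (7) gives a constant $c_1>0$ with
$$\min(|x_s-x_t|,\,|y_s-y_t|)\ge\Delta(s,t)/L\ge c_1|s-t|^\theta.\tag{9}$$

*Step 2: a function for each $\tau$.* Fix $\tau\in[0,1]$. Let $X^+$ be the closed convex hull of the closed balls with centre $x_t$ and radius $\Delta(t,\tau)/(2L)$, for $t\ge\tau$. Define $X^-$ in the same way with $t\le\tau$, and $Y^\pm$ with $y_t$ in place of $x_t$. All four sets lie in the ball of radius $L$ about the origin.

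If $\tau$ is between $s$ and $t$, moving $x_s$ and $y_t$ within their balls changes $x_s^Ty_t$ by at most $\Delta(s,t)$. Hence, by (7), the bi-affine function $\beta(x,y)=g(\tau)-x^Ty$ satisfies
$$\beta\le0\ \text{ on }X^+\times Y^-,\qquad\beta\ge0\ \text{ on }X^-\times Y^+.\tag{10}$$
Define on $R^n\times R^n$
$$f_\tau(x,y)=\max\big\{\xi\beta(x^+,y)-L|x-\xi x^+-(1-\xi)x^-|:\ 0\le\xi\le1,\ x^\pm\in X^\pm\big\}.$$
This is convex in $y$, being a maximum of affine functions. The triples $(\xi,\xi x^+,(1-\xi)x^-)$ form a convex set, and the expression maximised is jointly concave in $x$ and the triple. So $f_\tau$ is concave in $x$. It is bounded on bounded sets, uniformly in $\tau$. We claim that
$$f_\tau=0\ \text{ on }X^-\times Y^-,\qquad f_\tau=\beta\ \text{ on }X^+\times Y^+.\tag{11}$$

If $y\in Y^-$, then $f_\tau(x,y)\le0$ by (10). For $x\in X^-$, the choice $\xi=0$, $x^-=x$ attains this bound.

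If $y\in Y^+$, put $\bar x=\xi x^++(1-\xi)x^-$. By (10),
$$\xi\beta(x^+,y)\le\beta(\bar x,y)\le\beta(x,y)+L|x-\bar x|,$$
so $f_\tau(x,y)\le\beta(x,y)$. For $x\in X^+$, the choice $\xi=1$, $x^+=x$ attains this bound. This proves (11).

*Step 3: smoothing.* Let $\chi$ be a smooth even probability density supported in the unit ball of $R^n$, and put
$$F_\tau(x,y,w,w')=\iint f_\tau(x+w\eta,\ y+w'\eta')\chi(\eta)\chi(\eta')\,d\eta\,d\eta'.$$
This is jointly concave in $(x,w)$ and even in $w$, hence non-increasing in $w\ge0$. Likewise it is jointly convex in $(y,w')$ and non-decreasing in $w'\ge0$. With $\varepsilon=1/(4LC_1)$, it follows that
$$h_\tau(x,y)=F_\tau\big(x,\ y,\ \varepsilon|x-x_\tau|^2,\ \varepsilon|y-y_\tau|^2\big)$$
is concave-convex.

Let $t\ne\tau$. By (8), the two averaging radii at $(x_t,y_t)$ are at most $\Delta(t,\tau)/(4L)$, which is half the radius used in Step 2. The averaging leaves bi-affine functions unchanged. So (11) gives
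$$h_\tau(x,y)=\mathbf 1_{\{\tau<t\}}\,[g(\tau)-x^Ty]\quad\text{in a neighbourhood of }(x_t,y_t).\tag{12}$$

Put $\kappa_\tau(x,y)=\min(|x-x_\tau|,|y-y_\tau|)$. For $w,w'>0$, write $F_\tau$ as a convolution and differentiate the densities. Each derivative costs a factor $O(1/w)$ or $O(1/w')$. Thus $h_\tau$ is $C^\infty$ where $\kappa_\tau>0$. On bounded sets its derivatives of order $j$ are $O(\kappa_\tau^{-2j})$, uniformly in $\tau$.

*Step 4: integration.* At each continuity point of $u$, the quantities $g(\tau),x_\tau,y_\tau$ are continuous in $\tau$, and so are $X^\pm$ in the Hausdorff metric. Hence $\tau\mapsto h_\tau(x,y)$ is bounded and continuous off a countable set. We may therefore define the concave-convex function
$$H(x,y)=\int_0^1h_\tau(x,y)\,d\tau.$$

To see that $H$ is $C^k$, take a smooth function $\zeta$ on $R^n$ with $\zeta(x)=0$ for $|x|\le1/2$ and $\zeta(x)=1$ for $|x|\ge1$. The functions
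$$H_j(x,y)=\int_0^1\zeta(2^j(x-x_\tau))\,\zeta(2^j(y-y_\tau))\,h_\tau(x,y)\,d\tau$$
are $C^\infty$. By (9), for each $(x,y)$ the set $\{\tau:\kappa_\tau(x,y)\le2^{-j}\}$ lies in two intervals of length $O(2^{-jQ})$. In particular $H_j\to H$ pointwise.

The integrand of $H_{j+1}-H_j$ is supported where $2^{-j-2}\le\kappa_\tau\le2^{-j}$. On bounded sets its derivatives up to order $k$ are $O(2^{2kj})$. Consequently $H_{j+1}-H_j$ has $C^k$ norm $O(2^{(2k-Q)j})$ on every bounded set. Since $Q\ge2k+1$, these norms are summable, and $H$ is $C^k$.

*Step 5: the kernel.* Set $K_2=z_2(0)+H$ and $K_1=K_2+x^Ty$. Both are concave-convex and $C^k$, and
$$K^t(x,y)=z_2(0)+\int_0^1\big[h_\tau(x,y)+\mathbf 1_{\{\tau<t\}}x^Ty\big]\,d\tau.$$
For $\tau\neq t$ the integrand is concave-convex. By (12) it equals the constant $\mathbf 1_{\{\tau<t\}}g(\tau)$ near $(x_t,y_t)$, so it has a saddle point there on all of $R^n\times R^n$.

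Integrating, we find that $(x_t,y_t)$ is a saddle point of $K^t$ with value $z_2(0)+\int_0^tg$. Also $K_1-K_2=g(t)$ at this point. By (2), $K(x_t,y_t)=z(t)$. A translation of the variables moves all these saddle points into the interior of $R^n_+\times R^n_+$. ∎

The kernel can be smooth while the path is rough because of (9): the multiplier changes very slowly compared with the saddle point. The same mechanism underlies Whitney's function that is not constant on a connected set of critical points [14].

## 4. Symmetric duality with a variable multiplier

We can now give the classification for the programs (P) and (D).

THEOREM 3. *(Two objectives): Let $z:[0,1]\to R^2$, and let $k\ge1$ be an integer. The following are equivalent.*

(i) *$z$ is a value path of a regular game.*

(ii) *There is a pair* (P), (D) *on non-negative orthants, with a concave-convex $C^k$ kernel, and a bounded family of triples $(x_t,y_t,(t,1-t))$ feasible for both programs, at which both objective vectors equal $z(t)$.*

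(iii) *$g=z_1-z_2$ has finite $q$-variation for some $q<\infty$, and (2) holds.*

PROOF. Lemma 2 shows that (ii) implies (i), and Theorem 1 that (i) implies (iii). Theorem 2 and Lemma 2 show that (iii) implies (ii). ∎

Example: Let $g$ be Hölder continuous and monotone on no interval, for instance a typical Brownian path. It has finite $q$-variation for some $q$. Define $z_2$ by (2), put $z_1=z_2+g$, and take the pair given by Theorem 3.

Every open interval in $(0,1)$ contains points $s<t$ such that $g(s)=g(t)$ and $g-g(s)$ has one strict sign on $(s,t)$. By (2),
$$z(t)-z(s)=\Big(\int_s^t[g(\tau)-g(s)]\,d\tau\Big)e\ne0.$$
Both $z(s)$ and $z(t)$ are objective vectors of both programs. So for this pair weak duality fails with $\mu$ and $\alpha$ confined to any interval, however short. The saddle point with the larger vector is an equilibrium point in the sense of [6], but it is not efficient for (P) with any multiplier. Theorem 1 of [6], which we have not used, therefore needs a further hypothesis.

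For an arbitrary number of objectives we turn to the weighted value. By a *modulus* we mean a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The class $C^{1,\omega}$ consists of the $C^1$ functions on $\Lambda$ whose gradient along $\Lambda$ has modulus of continuity $O(\omega)$.

THEOREM 4. *(Any number of objectives): For $v:\Lambda\to R$ the following are equivalent.*

(i) *$v$ is the weighted value of a regular game.*

(ii) *For some $r$ there are bounded maps $c:\Lambda\to R^r$ and $N:\Lambda\to R^{p\times r}$ with*
$$v(\mu)-v(\alpha)\le(\mu-\alpha)^TN(\alpha)c(\mu)\qquad(\mu,\alpha\in\Lambda).\tag{13}$$

(iii) *$v$ is the weighted value of a regular game on closed convex cones with a bi-affine kernel.*

*Moreover, for a modulus $\omega$, these conditions hold for every $v\in C^{1,\omega}$ if and only if $\omega(h)=O(h^\theta)$ as $h\to0$, for some $\theta>0$.*

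PROOF. Assume (i). The point $x_\alpha$ maximises $\sum\alpha_iK_i(\cdot,y_\alpha)$ on $X$. By [12, Theorems 23.8 and 27.4], there is a matrix $G(\alpha)$, whose $i$th row is a supergradient of $K_i(\cdot,y_\alpha)$ at $x_\alpha$, such that $\alpha^TG(\alpha)(x-x_\alpha)\le0$ on $X$. These matrices are bounded, since $K$ is Lipschitz on bounded sets. The vector
$$\Phi=K(x_\alpha,y_\alpha)+G(\alpha)(x_\mu-x_\alpha)$$
is at least $K(x_\mu,y_\alpha)$ in every component. Hence $\mu^T\Phi\ge v(\mu)$, while $\alpha^T\Phi\le v(\alpha)$. This gives (13) with $c(\mu)=(x_\mu,1)$.

Assume (ii). Let $x_\mu=(c(\mu),1)$, and let $y_\alpha$ be the $p\times(r+1)$ matrix
$$y_\alpha=\big[\,N(\alpha)-e\alpha^TN(\alpha),\ \ v(\alpha)e\,\big].$$
By (13), $\lambda^Ty_\lambda x_\mu=v(\lambda)\le\lambda^Ty_\alpha x_\lambda$ for all $\lambda,\mu,\alpha\in\Lambda$. Let $X_0$ and $Y_0$ be the closed convex cones generated by the points $(x_\mu,1)$ and $(y_\alpha,1)$ respectively. Then
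$$\lambda^Ty_\lambda x=\xi_0v(\lambda)\quad\text{for }(x,\xi_0)\in X_0,\qquad
\lambda^Tyx_\lambda\ge\eta_0v(\lambda)\quad\text{for }(y,\eta_0)\in Y_0.$$
On the cones $X_0\times R$ and $Y_0\times R$ take the bi-affine kernel
$$K\big((x,\xi_0,\xi),(y,\eta_0,\eta)\big)=yx+[\eta(1-\xi_0)+\xi(1-\eta_0)]e.$$
The two relations above say that $(x_\lambda,1,v(\lambda))$ and $(y_\lambda,1,v(\lambda))$ form a saddle point of $K^\lambda$ with value $v(\lambda)$. These points are bounded, because (13) makes $v$ bounded. This proves (iii), which contains (i).

For the last assertion, first let the gradient $\gamma$ of $v$ be Hölder continuous with exponent $\theta$. We may assume $\theta\le1/2$. By Taylor's formula and (6), there is a constant $C_2>0$ with
$$v(\mu)-v(\alpha)\le(\mu-\alpha)^T\gamma(\alpha)+C_2\sum_i|\mu_i-\alpha_i|^{1+\theta}
\le\sum_i(\mu_i-\alpha_i)\big[\gamma_i(\alpha)+C_2\,a(\mu_i)^Tb(\alpha_i)\big].$$
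This is (13) with $c(\mu)=(1,a(\mu_1),\dots,a(\mu_p))$.

Conversely, suppose that $\omega$ is not $O(h^\theta)$ for any $\theta>0$. For $j\ge1$ choose $0<h_j\le8^{-j}$ with $\omega(h_j)\ge h_j^{1/j}$. In $[2^{-j},2^{1-j}]$ place $\lfloor2^{-j-1}/h_j\rfloor$ adjacent triangular bumps of half-width $h_j$ and height $\omega(h_j)$. Let $g$ be the sum of all these bumps. By the concavity of $\omega$, the modulus of continuity of $g$ is at most $2\omega$. For $j>q$, the $j$th group of bumps gives a sum in Definition 2 of at least
$$2^{-j-2}h_j^{-1+q/j}\ge2^{-j-2}8^{j-q}.$$
This tends to infinity, so $g$ has infinite $q$-variation for every $q$.

The function $v(\lambda)=\int_0^{\lambda_1}g$ belongs to $C^{1,\omega}$. If it satisfied (i), Theorem 1 applied to $(K_1,K_2)$ would show that $g$ agrees almost everywhere with a function of finite $q$-variation for some $q$. Being continuous, $g$ would then have finite $q$-variation itself, a contradiction. ∎

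REMARK 1. *Let $z$ be a value path with two objectives, and let $q_0$ be the infimum of the exponents for which $z_1-z_2$ has finite variation. By Theorem 1, each player needs at least $q_0-1$ variables to produce $z$, so no fixed dimension produces all paths. By Theorem 2, $O(q_0^3\log^3(q_0+1))$ variables suffice with a $C^2$ kernel. We do not know the exact order.*

REMARK 2. *Theorem 2 makes no claim about $C^\infty$ kernels, and the cones in Theorem 4 need not be orthants. For $p\ge3$, it remains to replace (13) by a condition on the variation of $v$, and to decide whether smooth kernels on orthants give all the weighted values.*
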